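# The information retained by the recursive Bernstein distribution estimator: critical orders and Diophantine approximation

Claude

*Autonomous unpublished manuscript*

**Résumé.** À quelle vitesse l'ordre $m_n$ de l'estimateur récursif de Bernstein doit-il croître pour que ses itérés permettent de reconstruire la fonction de répartition empirique à $o(n^{-1/2})$ près ? Pour une régularité höldérienne $s\ge1$ et des ordres à variation régulière d'indice $a\in\,]0,1[$, l'indice critique en $x\in\,]0,1[$ vaut $(1-1/\mu(x))/(2s)$, où $\mu(x)$ est l'exposant d'irrationalité de $x$.

**Mots clés :** Estimation récursive ; Données groupées ; Fractions de Farey.

**Abstract.** The recursive Bernstein estimator reads its $n$-th observation on a grid of $m_n$ cells, and this grid changes with $n$. We ask how slowly $m_n$ may grow if the empirical distribution function is to be recovered from the iterates with error $o(n^{-1/2})$. We consider distribution functions on $[0,1]$ of Hölder smoothness $s\ge1$, and orders that vary regularly with index $a\in(0,1)$. The critical index at $x\in(0,1)$ is $(1-1/\mu(x))/(2s)$, where $\mu(x)$ is the irrationality exponent of $x$. In mean integrated square, recovery is possible if and only if $m_n^{2s+1}/n\to\infty$. From Vitale's estimator of the same order, both kinds of recovery require $m_n^{2s}/n\to\infty$. At rational points, for strictly increasing distribution functions, we also find the least variance of an unbiased estimator to second order.

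**Key words:** Recursive estimation; Grouped data; Farey fractions.

## 1 Introduction

Let $X_1,X_2,\dots$ be independent observations from a distribution function $F$ on $[0,1]$, let $\hat F_n$ be the empirical distribution function, and put $b_j(m,x)=\binom mjx^j(1-x)^{m-j}$. Jmaei and Slaoui (see also Jmaei et al. (2017)) estimate $F$ by the algorithm $F_0=0$,

$$F_n=(1-\gamma_n)F_{n-1}+\gamma_nZ_n,\qquad Z_n(x)=\sum_{j=0}^{m_n}\mathbb I\{X_n\le j/m_n\}\,b_j(m_n,x).\tag{1}$$

They compare it with the estimator that goes back to Vitale (1975),

$$\tilde F_n(x)=\sum_{j=0}^{m_n}\hat F_n(j/m_n)\,b_j(m_n,x),\tag{2}$$

for which see Leblanc (2012) and Ouimet (2021). For smooth $F$, both have a bias of order $1/m_n$. To match $\hat F_n$ at first order they therefore need, in general, $m_n/\sqrt n\to\infty$.

There is a difference between (1) and (2) that bias and variance expansions do not show. In (2), the whole sample is rounded to one grid. In (1), the grids change, and together they contain all fractions with denominator at most $m_n$. There are about $3m_n^2/\pi^2$ such fractions. However, a typical one lies on the grids of only about $n/m_n$ observations, so the direct estimate of $F$ there has variance of order $m_n/n$.

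Our question is this: *how slowly can the order grow before the iterates of (1) lose first order information about $F$?* We show that the factor $m_n$ in the variance can be removed by linking the grids where they nearly coincide, as on a vernier scale. This gives the critical growth index at every point of $(0,1)$, and a necessary and sufficient condition for the integrated error.

The data read by (1) are interval censored in the sense of Turnbull (1976). The closest work we know on grids that shrink with $n$ is that of Zhang et al. (2001) and Tang et al. (2012). They find critical grid sizes for isotonic estimators on one common grid, and the arithmetic of the point does not enter. Diophantine approximation governs rates in a different problem, boxcar deconvolution (Johnstone and Raimondo (2004)).

Our proof borrows two ideas: the random path method for bounding electrical resistance (see Lyons and Peres (2016)), and a congruence count used by Burgess (1962) for character sums. The exponent $2s+1$ reflects the moments of the gaps between Farey fractions, studied by Hall (1970).

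## 2 Assumptions and Notations

Following Galambos and Seneta (1973), a positive sequence $(\omega_n)$ belongs to $\mathcal{GS}(a)$ when $n(1-\omega_{n-1}/\omega_n)\to a$. Fix $s\ge1$ and $L>1$, and put $r=\lceil s\rceil$.

**(A1)** $F$ belongs to the class $\mathcal F_s$ of $L$-Lipschitz distribution functions on $[0,1]$ with $F(0)=0$, $F(1)=1$ and $|F^{(r-1)}(x)-F^{(r-1)}(y)|\le L|x-y|^{s-r+1}$.

**(A2)** The stepsizes $\gamma_n$ are nonrandom and positive.

**(A3)** $m_n=\lceil\omega_n\rceil$, where $(\omega_n)\in\mathcal{GS}(a)$ and $0<a<1$.

The smoothness assumed by Jmaei and Slaoui corresponds to $s=2$. Assumption (A3) is their condition on the order, with the rounding made explicit.

A *statistic* is a function of the polynomials $F_1,\dots,F_n$. By (A2) and the linear independence of the Bernstein basis, this is the same as a function of the indicators $\mathbb I\{X_k\le j/m_k\}$, $k\le n$, $0\le j\le m_k$.

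*Definition 1.* With infima taken over statistics, let

$$\mathcal L_n(x)=\inf_T\sup_{F\in\mathcal F_s}\mathbb E[T-\hat F_n(x)]^2,\qquad \mathcal L_n=\inf_{T(\cdot)}\sup_{F\in\mathcal F_s}\int_0^1\mathbb E[T(x)-\hat F_n(x)]^2dx.$$

The algorithm is *lossless at $x$* if $n\mathcal L_n(x)\to0$, and *lossless in MISE* if $n\mathcal L_n\to0$. The same terms apply to Vitale's estimator, with $T$ a function of the polynomial $\tilde F_n$.

We use the following notation.

- $\sigma^2(x)=F(x)(1-F(x))$.
- $\mathcal R(V)$ is the set of fractions in $[0,1]$ with denominator at most $V$.
- The irrationality exponent $\mu(x)$ is the supremum of the $\mu$ such that $0<|x-u/v|<v^{-\mu}$ for infinitely many fractions $u/v$.

The exponent $\mu(x)$ equals $1$ for rational $x$. It lies in $[2,\infty]$ for irrational $x$, and equals $2$ for almost every $x$.

## 3 Main Results

The main estimate is the following. By Dirichlet's theorem, a fraction $u/v$ as in its statement exists for every $x$.

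*Proposition 1 (Reconstruction error).* Assume (A1)–(A3). For each $\varepsilon>0$ there are $c,\eta,C>0$ such that the following holds for large $n$, with $U_n=\lfloor cm_n\rfloor$. If $x\in[0,1]$, the fraction $u/v\in\mathcal R(U_n)$ is reduced, and $|x-u/v|\le1/(vU_n)$, then

$$\mathcal L_n(x)\le C\left[n^{-1}m_n^{-\eta}+m_n^{-4s+\varepsilon}+(vm_n)^{-2s}\right].\tag{3}$$

*Theorem 1 (Pointwise critical index).* Assume (A1)–(A3), let $x\in(0,1)$, and put

$$a^*(x)=\frac1{2s}\left(1-\frac1{\mu(x)}\right).$$

1. If $a>a^*(x)$, the algorithm is lossless at $x$. In particular, there are statistics $T_n$ such that, for all $F\in\mathcal F_s$,
$$\sqrt n\,(T_n-F(x))\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2(x)).$$
2. If $a<a^*(x)$, every sequence of statistics satisfies
$$\limsup_{n\to\infty}\ n\sup_{F\in\mathcal F_s}\mathbb E[T_n-F(x)]^2=\infty.$$

*Theorem 2 (Integrated error).* Assume (A1)–(A3). There are $c,\eta,C>0$ such that, for large $n$,

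$$c\,m_n^{-2s-1}\le\mathcal L_n\le C\left[m_n^{-2s-1}+n^{-1}m_n^{-\eta}\right].$$

Hence the algorithm is lossless in MISE if and only if $m_n^{2s+1}/n\to\infty$.

For a single grid the answer is elementary, and it does not depend on the point.

*Proposition 2 (Vitale's estimator).* Assume (A1) and (A3). Estimator (2) is lossless at a given $x\in(0,1)$, or in MISE, if and only if $m_n^{2s}/n\to\infty$.

At a rational point, Theorem 1 allows every $a\in(0,1)$. The next result measures what is still lost there. Call a statistic *unbiased* if its mean is $G(x)$ under every continuous distribution function $G$ on $[0,1]$.

*Theorem 3 (Rational points).* Assume (A1)–(A3), with $F$ strictly increasing. Let $x=u/v\in(0,1)$ be reduced. For $1\le D<v$, let $x_D^-<x<x_D^+$ be the neighbours of $x$ in $\mathcal R(D)$, and put

$$\tau_D=\frac{(F(x)-F(x_D^-))(F(x_D^+)-F(x))}{F(x_D^+)-F(x_D^-)},\qquad \kappa_D=\left(D^{-1/a}-(D+1)^{-1/a}\right)\sum_{d=1}^Dd^{1/a-1}.$$

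Then

$$\inf_{T\text{ unbiased}}\operatorname{Var}_F(T)=\frac1n\left[\sigma^2(x)+\frac{\sum_{D<v}\kappa_D\tau_D+o(1)}{\log m_n}\right].$$

*Remark 1.* If $\gamma_n=\gamma_0/n$ with $\gamma_0$ transcendental, the last iterate $F_n$ determines all the others. Indeed, with $\Pi_k=\prod_{j\le k}(1-\gamma_j)$, we have $\Pi_n^{-1}F_n=\sum_k\Pi_k^{-1}\gamma_kZ_k$, and the $Z_k$ have integer coefficients. As a rational function of $\gamma_0$, the $k$-th weight is the first with a pole at $k$, so the weights are linearly independent over $\mathbb Q$. In exact arithmetic, our results then compare two single polynomials of degree at most $m_n$.

## 4 Comparison with Vitale's estimator

Table 1 lists the critical values of $a$ for $s=2$. Its entries are theoretical values, not simulation results.

| | rational $x$ | $\mu(x)=2$ | $\mu(x)=3$ | $\mu(x)=\infty$ | MISE |
|---|---|---|---|---|---|
| Vitale's estimator (2) | 1/4 | 1/4 | 1/4 | 1/4 | 1/4 |
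| Algorithm (1) | 0 | 1/8 | 1/6 | 1/4 | 1/5 |

Table 1: Index above which $\hat F_n$ can be recovered with error $o(n^{-1/2})$.

Three consequences are worth noting.

- The recursion halves the critical index at almost every point. It lowers the index everywhere except at the Liouville numbers.
- The lower bounds in Theorems 1 and 2 apply to any orders bounded by $m_n$. No other schedule with that bound has a better threshold.
- At $x=1/2$, Theorem 3 inflates $\sigma^2(x)/n$ by the factor $1+(1-2^{-1/a}+o(1))/\log m_n$. To this order, the loss is that of discarding exactly the observations whose order is a prime larger than $m_n/2$.

## 5 Conclusion

Changing the order at each step lets algorithm (1) keep information that Vitale's estimator of the same order loses. How much it keeps at a point depends on how well that point is approximated by rationals.

These results concern the best use of the iterates, not the risk of $F_n(x)$ itself. The constants in our reconstruction are large, and we make no claim for small samples. Theorem 1 leaves the boundary case $a=a^*(x)$ undecided.

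## 6 Proofs

Throughout, $n$ is large, $M=m_n$, and $\|\cdot\|$ is the norm of $L^2(\mathbb P)$. The constants $c,C>0$ may change from line to line. They depend neither on $n$ nor on $F\in\mathcal F_s$.

We use two classical facts (Hardy and Wright (2008)).

- *Dirichlet's theorem.* For real $z$ and $K\ge1$, there is a reduced fraction $u/v$ with $1\le v\le K$ and $|vz-u|\le1/K$.
- *The divisor bound.* Positive integers up to $2M^2$ have at most $M^{o(1)}$ divisors.

### 6.1 Counts and interpolation

Let $\nu_q=\#\{k\le n:m_k=q\}$ and $H(Q)=\#\{k\le n:Q\mid m_k\}$.

*Lemma 1.* We have $M=n^{a+o(1)}$, and $m_k\le M$ for $k\le n$. Every large integer is a value of $(m_n)$. Moreover $\nu_q\le Cn/M$ for all $q$, and

$$\nu_q=\frac n{aM}\left[(q/M)^{1/a-1}+o(1)\right]\quad\text{uniformly in }1\le q<M.\tag{4}$$

Finally, $H(Q)\le Cn/Q$ for all $Q$, and $H(Q)\ge cn/Q$ for $Q<M$.

*Proof.* The sequence $(\omega_k)$ is regularly varying with index $a$, and $\omega_k-\omega_{k-1}\sim a\omega_k/k\to0$. This gives the first assertions.

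The last index $k_q$ with $m_k\le q$ is regularly varying in $q$ with index $1/a$. Hence $n\sim k_M$ and $k_q-k_{q-1}\sim k_q/(aq)$. The latter sequence has positive index $1/a-1$. For a positive index, the ratio limit in the definition of regular variation is uniform on $(0,1]$ (Bingham et al. (1987), Theorem 1.5.2). This proves the claims on $\nu_q$.

For $H$, note that $Q$ has at most $M/Q$ multiples up to $M$. If $Q<M$, it has at least $(M-1)/(4Q)$ multiples in $((M-1)/2,M-1]$. ∎

The following construction moves from one grid to another. Let $u/v$ be reduced, and let $U\ge v$ and $h\ge1$ be integers. There is a unique integer $q$ such that

$$U<q\le U+v,\quad uq+h\equiv0\pmod v,\qquad\text{and then}\qquad \frac uv+\frac h{vq}\in\frac1q\mathbb Z.\tag{5}$$

*Lemma 2.* Let $u/v\in\mathcal R(U)$ be reduced, and let $1/(vU)\le\delta\le4^{-r-1}$. There are nodes $t_1,\dots,t_r\in\mathcal R(2U)$, within $C\delta$ of $u/v$, whose Lagrange polynomials $\lambda_j$ satisfy

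$$\sum_j\lambda_j(y)=1,\qquad|\lambda_j(y)|+\delta|\lambda_j'(y)|\le C,\qquad\Big|F(y)-\sum_j\lambda_j(y)F(t_j)\Big|\le C\delta^s$$

for all $y\in[0,1]$ with $|y-u/v|\le\delta$.

*Proof.* By reflection, assume $u/v\le1/2$. Put $h_0=\lceil\delta vU\rceil$ and $\delta_0=h_0/(vU)\in[\delta,2\delta]$. Construction (5) with $h=4^jh_0$ gives $t_j\in\mathcal R(2U)$ with $t_j-u/v\in[4^j\delta_0/2,\,4^j\delta_0)$.

These nodes are at least $\delta$ apart, which bounds $\lambda_j$ and $\lambda_j'$. Interpolation reproduces the Taylor polynomial of $F$ of degree $r-1$ at $u/v$, and the Taylor remainder is $O(\delta^s)$ at $y$ and at the nodes. ∎

### 6.2 A random path through the grids

Fix an integer $N\ge10$, and put

$$R=M^{1/N},\qquad\ell=N-2,\qquad K_i=R^{i+1},\qquad I=2rN,\qquad c_0=2^{-NI}.$$

Thus $K_\ell=M/R$. Let $V$ be an integer with $c_0M/2\le V<2^{-\ell}M$.

We join a given fraction to the grid of a randomly chosen observation. The path alternates very short jumps between grids with walks along one grid. Its law $\mathbf P$, with expectation $\mathbf E$, involves neither $F$ nor the data.

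*Lemma 3.* For each $t\in\mathcal R(V)$, there exist, on a finite probability space, integers $q_1,\dots,q_\ell$, points $y_0'=t,\ y_1,y_1',\dots,y_\ell,y_\ell',\ y_{\ell+1}$ of $[0,1]$, an index $\xi$ uniform on $\{1,\dots,n\}$, and an event $\Omega$, with the following properties, uniformly in $t$ and $V$.

1. For $1\le i\le\ell$, we have $V<q_i\le2^\ell V$, the points $y_i,y_i'$ are multiples of $1/q_i$, and $|y_i'-y_i|\le K_i/q_i$. The point $y_{\ell+1}$ is a multiple of $1/m_\xi$.
2. For $1\le i\le\ell$, we have $\rho_i:=\sum_q\mathbf P(q_i=q)^2\le M^{o(1)}/(RK_i)$.
3. $\mathbf P(\Omega^c)\le M^{o(1)}R^{-1/2}$. On $\Omega$, we have $|y_{i+1}-y_i'|\le CR^6/M^2$ for $0\le i\le\ell$.

*Proof.* By reflection, assume $t\le1/2$. All moves before the last will go to the right, with total length $O(1/R)$, so the points stay in $[0,1]$. We shall have $2^{i-1}V<q_i\le2^iV$.

**First jump.** Write $t=u/v$ in lowest terms. If $v\le V/\lceil R^3\rceil$, put $y_1=t$ and choose $q_1$ uniformly among the multiples of $v$ in $(V,2V]$.

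Otherwise $v>V/\lceil R^3\rceil\ge\lceil R^3\rceil$. Apply (5) with $U=V$ and $h$ uniform on $\{1,\dots,\lceil R^3\rceil\}$, to obtain $q_1$ and $y_1$. Distinct $h$ give distinct $q_1$, and $y_1-t\le CR^6/M^2$.

In both cases $\rho_1\le R^{-3}=1/(RK_1)$.

**Spreading over more grids.** Let $i<\ell$, and condition on $q_i$ and $y_i=j_0/q_i$. Choose $j$ uniformly among the integers of $(j_0,j_0+K_i]$ that are coprime to $q_i$, and put $y_i'=j/q_i$. If $q_i$ has $z$ distinct prime factors, inclusion–exclusion gives at least $2^{-z}K_i-2^z$ choices. By the divisor bound, this is at least $K_iM^{-o(1)}$.

Choose an integer $h$ uniformly in $[1,R^2]$, independently. Apply (5) to $j/q_i$ with $U=2^iV$, to obtain $q_{i+1}$ and $y_{i+1}$. The jump has length at most $R^2/V^2$.

Two choices $(j_1,h_1)$ and $(j_2,h_2)$ can give the same $q_{i+1}$ only if

$$h_1j_2-h_2j_1\equiv0\pmod{q_i}.$$

Fix $h_1,h_2$. The left side lies in an interval of length $2R^2K_i\le2M$, which contains $O(1)$ multiples of $q_i$. Each value is taken by at most $1+K_i\gcd(h_1,h_2)/\max(h_1,h_2)$ pairs $(j_1,j_2)$. Also,

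$$\sum_{h_1,h_2\le R^2}\frac{\gcd(h_1,h_2)}{\max(h_1,h_2)}\le2\sum_{g\le R^2}\ \sum_{h'\le h''\le R^2/g}\frac1{h''}\le CR^2\log M.$$

Since $K_i\ge R^2$, there are at most $CK_iR^2\log M$ colliding pairs of choices. There are at least $K_iR^2M^{-o(1)}$ choices, so the conditional collision probability is at most $M^{o(1)}/(K_iR^2)=M^{o(1)}/(RK_{i+1})$. By convexity, the same bound holds for $\rho_{i+1}$.

**Meeting the grid of an observation.** Choose $\xi$ independently, and write $m=m_\xi$, $q=q_\ell$. Call $(m,q)$ *bad* if $|dm-d'q|\le R$ for some integers $d'$ and $1\le d\le M/R^2$. Let $\Omega$ be the event that $m\ge M/R$ and $(m,q)$ is not bad.

Let $B_q$ be the number of $m\in[M/R,M]$ for which $(m,q)$ is bad. Once $d$, $m$ and the value of $dm-d'q$ are chosen, $q$ divides a given positive integer at most $2M^2$. Hence

$$\sum_qB_q\le(M/R^2)\cdot M\cdot3R\cdot M^{o(1)}=M^{2+o(1)}/R.$$

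We have $B_q\le M$ and $\rho_\ell\le M^{-1+o(1)}$. Lemma 1 and the Cauchy–Schwarz inequality therefore give

$$\mathbf P(\Omega^c)\le\frac CR+\frac CM\sum_q\mathbf P(q_\ell=q)B_q\le\frac CR+\frac CM\Big(\rho_\ell\,M\sum_qB_q\Big)^{1/2}\le M^{o(1)}R^{-1/2}.$$

Dirichlet's theorem gives a reduced $d'/d$ with $d\le K_\ell$ and $|dm/q-d'|\le1/K_\ell$. Then $|dm-d'q|\le R$, so $d>M/R^2$ on $\Omega$.

As $j$ runs over $0,\dots,d-1$, the numbers $jd'/d$ cover all multiples of $1/d$ modulo $1$, and $|jm/q-jd'/d|\le1/K_\ell\le1/d$. So for some such $j$, the number $m(y_\ell+j/q)$ is within $2/d$ of an integer.

Put $y_\ell'=y_\ell+j/q$, and let $y_{\ell+1}$ be a nearest multiple of $1/m$. On $\Omega$, this last jump has length at most $2/(dm)\le2R^3/M^2$. ∎

### 6.3 Proof of Proposition 1

Take $N\ge\max(10,14s/\varepsilon)$, and let $e(V)=\max_{t\in\mathcal R(V)}\mathcal L_n(t)^{1/2}\le1$. We first show that, for $V$ as in Section 6.2,

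$$e(V)\le M^{o(1)}R^{-1/4}n^{-1/2}+C(R^7/M^2)^s+CR^{-1}e(2^{N-1}V).\tag{6}$$

Fix $t\in\mathcal R(V)$ and take the path of Lemma 3.

**Estimating the jumps.** Put $U=2^\ell V$ and $\delta=R^7/M^2$. On $\Omega$, consider a jump from $y=y_i'$ to $y^+=y_{i+1}$. If $y=y^+$, put $J_i=0$.

Otherwise write $y=u/v\in\mathcal R(U)$ in lowest terms. Since $y^+\in\mathcal R(M)$, we have $1/(vM)\le|y^+-y|\le C\delta/R$. For large $n$ this gives $\delta\ge1/(vU)$, so Lemma 2 applies.

Since $\|\hat F_n(t_j)-F(t_j)\|\le n^{-1/2}/2$, there are statistics $T_j$ with $\|T_j-F(t_j)\|\le e(2U)+n^{-1/2}$ for all $F\in\mathcal F_s$. Put $J_i=\sum_j(\lambda_j(y^+)-\lambda_j(y))T_j$. Its coefficients are $O(1/R)$, so

$$\big\|J_i-[F(y_{i+1})-F(y_i')]\big\|\le CR^{-1}\big(e(2U)+n^{-1/2}\big)+C\delta^s.\tag{7}$$

**The statistic.** Let $\hat F^{(q)}$ be the empirical distribution function of the $\nu_q$ observations of order $q$. By property 1 of Lemma 3, the following is a statistic:

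$$T=\mathbf E\Big[\mathbb I\{X_\xi\le y_{\ell+1}\}-\sum_{i=1}^\ell\big(\hat F^{(q_i)}(y_i')-\hat F^{(q_i)}(y_i)\big)-\sum_{i=0}^\ell J_i\ \Big|\ \Omega\Big].$$

The increments of $F$ along the path add up to $F(y_{\ell+1})-F(t)$. Therefore

$$T-F(t)=W_0-\sum_{i=1}^\ell W_i-W_*,$$

where

$$W_0=\mathbf E\big[\mathbb I\{X_\xi\le y_{\ell+1}\}-F(y_{\ell+1})\mid\Omega\big],$$

$$W_i=\mathbf E\big[(\hat F^{(q_i)}-F)(y_i')-(\hat F^{(q_i)}-F)(y_i)\mid\Omega\big],$$

and $W_*$ is the conditional mean of the sum of the jump errors. By Minkowski's inequality, $\|W_*\|$ is at most $\ell+1$ times the bound in (7).

**The walks.** Fix $1\le i\le\ell$. Put $p_q=\mathbf P(q_i=q)$ and

$$\phi_q(z)=\mathbf E\big[\mathbb I\{q_i=q\}\,(\mathbb I\{z\le y_i'\}-\mathbb I\{z\le y_i\})\mid\Omega\big].$$

Then $W_i$ is the centred version of $\sum_q\nu_q^{-1}\sum_{k\le n:\,m_k=q}\phi_q(X_k)$, a sum of independent terms. Since $\mathbf P(\Omega)\ge1/2$, we have $|\phi_q|\le2p_q$ and $\int|\phi_q|\le2p_qK_i/q$. By (4), $q\nu_q\ge cn$ for $V<q<M$. The density is at most $L$, so

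$$\|W_i\|^2\le\sum_q\frac{4Lp_q^2K_i}{q\nu_q}\le\frac{CK_i\rho_i}n\le\frac{M^{o(1)}}{Rn}.$$

**The main term.** The variable $W_0$ is the centred version of $\sum_kw_k\psi_k(X_k)$, where $w_k=\mathbf P(\xi=k\mid\Omega)$ and, when $w_k>0$, $\psi_k(z)=\mathbf P(z\le y_{\ell+1}\mid\xi=k,\Omega)$.

The weights sum to $1$ and are at most $1/(n\mathbf P(\Omega))$. Hence

$$\sum_k(w_k-1/n)^2=\sum_kw_k^2-1/n\le2\mathbf P(\Omega^c)/n.$$

On $\Omega$ we have $|y_{\ell+1}-t|\le C/R$. So $\psi_k-\mathbb I_{[0,t]}$ is bounded by $1$ and vanishes outside an interval of length $C/R$. It follows that

$$\big\|W_0-(\hat F_n(t)-F(t))\big\|^2\le\frac Cn\big(\mathbf P(\Omega^c)+R^{-1}\big)\le\frac{M^{o(1)}}{nR^{1/2}}.$$

These three bounds prove (6), since $2U=2^{N-1}V$.

**Iteration.** Start from $V_0=\lfloor c_0M\rfloor$ and apply (6) $I$ times. This is allowed because $2^{(N-1)I}V_0<M$. Since $e\le1$ and $R^{-I}=M^{-2r}\le M^{-2s}$, we obtain

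$$e(V_0)^2\le C\left[n^{-1}M^{-\eta}+M^{-4s+\varepsilon}\right],\qquad\eta=\frac2{5N}.\tag{8}$$

**General points.** Put $U_n=\lfloor c_0M/2\rfloor$, and let $x$ and $u/v$ be as in the statement. Lemma 2 with $U=U_n$ and $\delta=1/(vU_n)$ gives nodes $t_j\in\mathcal R(V_0)$. Take statistics $T_j$ that approximate $\hat F_n(t_j)$ as in (8), and put

$$T(x)=\sum_j\lambda_j(x)T_j.\tag{9}$$

We have $\operatorname{Var}(\hat F_n(t_j)-\hat F_n(x))\le C\delta/n\le C/(nM)$. Lemma 2 then gives

$$\Big\|\sum_j\lambda_j(x)\hat F_n(t_j)-\hat F_n(x)\Big\|^2\le\frac C{nM}+C\delta^{2s}.$$

Together with (8), this proves (3). ∎

### 6.4 Proofs of Theorems 1 and 2 and of Proposition 2

The lower bounds rest on one observation. Suppose $F_\pm(y)=y\pm\Delta(y)$ belong to $\mathcal F_s$ and $\Delta$ vanishes on $\mathcal R(M)$. Then a statistic $T$ has the same law under $F_+$ and $F_-$. By Jensen's inequality,

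$$\tfrac12\sum_\pm\mathbb E_{F_\pm}[T-Y_\pm]^2\ge\Delta(x)^2,\tag{10}$$

both for $Y_\pm=F_\pm(x)$ and for $Y_\pm=\hat F_n(x)$.

Fix a smooth function $\chi$ supported in $[-1,1]$, with $\chi(0)=1$. If $(z-\zeta,z+\zeta)\subset[0,1]$ does not meet $\mathcal R(M)$, we may take

$$\Delta(y)=\theta\,\zeta^s\chi((y-z)/\zeta),\tag{11}$$

with $\theta>0$ depending only on $s$, $L$ and $\chi$.

*Proof of Theorem 1.* For rational $x$, part 2 is empty and part 1 is proved in Section 6.5. Let $x$ be irrational.

Suppose $a>a^*(x)$. Then $a>1/(4s)$, so the second term of (3) is $o(1/n)$ for small $\varepsilon$. If $\mu(x)=\infty$, the third term is $o(1/n)$ because $v\ge1$ and $a>1/(2s)$.

If $\mu(x)<\infty$, choose $\mu'>\mu(x)$ with $2sa>1-1/\mu'$. All fractions satisfy $|x-u/v|\ge c_xv^{-\mu'}$, so $v^{\mu'-1}\ge c_xU_n$ in Proposition 1. The third term is then $O(M^{-2s\mu'/(\mu'-1)})=o(1/n)$. Thus the algorithm is lossless at $x$, and the limit law follows from that of $\hat F_n(x)$.

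Suppose $a<a^*(x)$. The continued fraction convergents $u_i/v_i$ of $x$ satisfy

$$\frac1{2v_iv_{i+1}}<\Big|x-\frac{u_i}{v_i}\Big|<\frac1{v_iv_{i+1}},\qquad\mu(x)=1+\limsup_i\frac{\log v_{i+1}}{\log v_i}.$$

Choose $n$ with $M=\lfloor v_{i+1}/2\rfloor$. Every element of $\mathcal R(M)$ other than $u_i/v_i$ is at distance at least $1/(v_iM)\ge2/(v_iv_{i+1})$ from $u_i/v_i$. So (11) applies with $z=x$ and $\zeta=1/(2v_iv_{i+1})$. Along a subsequence attaining the upper limit,

$$n\zeta^{2s}=n^{1-a/a^*(x)+o(1)}\to\infty,$$

and (10) proves part 2. ∎

*Proof of Theorem 2.* For the lower bound, use (11) with $z=\zeta=1/(2M)$ and integrate (10).

For the upper bound, take $\varepsilon=1$, so that $M^{-4s+\varepsilon}\le M^{-2s-1}$. For each $x$ choose the admissible fraction with least denominator. Then (9) is piecewise polynomial in $x$, and it satisfies the bound (3) for every $F\in\mathcal F_s$.

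The points that use denominator $v$ have measure at most $(v+1)\cdot2/(vU_n)\le C/M$. So the last term of (3) has integral at most $CM^{-1}\sum_{v\ge1}(vM)^{-2s}\le CM^{-2s-1}$. ∎

*Proof of Proposition 2.* Knowing $\tilde F_n$ is equivalent to knowing the values $\hat F_n(j/M)$. Interpolation at $r$ consecutive grid points recovers $\hat F_n(x)$ with mean square error $O((nM)^{-1}+M^{-2s})$, uniformly in $x$. This proves sufficiency.

For functions of $\tilde F_n$, inequality (10) holds with $\Delta(y)=\theta M^{-s}\sin(\pi My)$ and $\theta$ small. Integrating gives necessity in MISE.

Losslessness at $x$ forces $k_MM^{-2s}\sin^2(\pi Mx)\to0$, with $k_M$ as in the proof of Lemma 1. Now $k_{M+1}\sim k_M$, and $|\sin\pi Mx|+|\sin\pi(M+1)x|\ge\sin\pi x>0$. Hence $k_MM^{-2s}\to0$, which is the claim. ∎

### 6.5 Rational points

Let $x=u/v$ be reduced. Constants may now depend on $v$. Let $P=(\log M)^4$, and let $p(k)$ be the largest prime factor of $m_k$, with $p(k)=1$ if $m_k=1$. Define

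$$A_0=\{k\le n:P\le p(k)<M/v\},$$

$$A_D=\{k\le n:M/(D+1)\le p(k)<M/D\}\qquad(1\le D<v).$$

For $k\in A_D$, either $m_k=M$ or $m_k=d\,p(k)$ with $d\le D$. By (4) and the prime number theorem,

$$\pi_D:=\frac{|A_D|}n=\frac{1+o(1)}{\log M}\sum_{d\le D}\int_{1/(D+1)}^{1/D}\frac{(d\cdot z)^{1/a-1}}a\,\mathrm dz=\frac{\kappa_D+o(1)}{\log M}.\tag{12}$$

At most $CM\exp(-\log M/(2\log P))$ integers up to $M$ have no prime factor above $P$ (Tenenbaum (1995), Section III.5, Theorem 1). With Lemma 1, this gives

$$|A_0|/n=1-\sum_{D=1}^{v-1}\pi_D+o(1/\log M).\tag{13}$$

*Lemma 4.* Let $t\in[0,1]$ have denominator $v'\le v$. Let $B\subset\{1,\dots,n\}$ satisfy $P\le p(k)<M/v'$ for all $k\in B$. There is a statistic $S_B(t)$ such that $S_B(t)-\sum_{k\in B}\mathbb I\{X_k\le t\}$ has mean zero under every distribution, and variance at most $Cn/P$ under (A1).

*Proof.* For each prime $p$ with $P\le p<M/v'$, put $t_p=\lceil pt\rceil/p$ and $n_p=\#\{k\in B:p(k)=p\}$. Lemma 1 gives $n_p\le Cn/P$. Define

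$$Y_p=\frac1{H(pv')}\sum_{k\le n:\ pv'\mid m_k}\mathbb I\{t<X_k\le t_p\},\qquad S_B(t)=\sum_{k\in B}\mathbb I\{X_k\le t_{p(k)}\}-\sum_pn_pY_p.$$

These are statistics. The difference in the statement equals

$$\sum_{k\in B}\mathbb I\{t<X_k\le t_{p(k)}\}-\sum_pn_pY_p,$$

which has mean zero. The first sum has variance at most $Ln/P$. By Lemma 1, for $p\ne p'$,

$$\operatorname{Var}(Y_p)\le\frac L{pH(pv')}\le\frac Cn,\qquad\operatorname{Cov}(Y_p,Y_{p'})\le\frac{H(pp'v')}{H(pv')H(p'v')}\cdot\frac LP\le\frac C{nP}.$$

Since $\sum_pn_p\le n$, the second sum also has variance at most $Cn/P$. ∎

By (12), (13) and Lemma 4,

$$\big\|S_{A_0}(x)/|A_0|-\hat F_n(x)\big\|^2\le\frac C{nP}+2\sigma^2(x)\Big(\frac1{|A_0|}-\frac1n\Big)\le\frac C{n\log M}.$$

This completes the proof of Theorem 1.

*Proof of Theorem 3.* Write $\sigma^2=\sigma^2(x)$ and $g=\mathbb I_{[0,x]}$. Let $g_D(X)$ be the conditional expectation of $g(X)$, under $F$, given the cell of $\mathcal R(D)$ that contains $X$. The function $g_D$ is a convex combination of $\mathbb I_{[0,x_D^-]}$ and $\mathbb I_{[0,x_D^+]}$, and

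$$\operatorname{Var}(g_D(X))=\operatorname{Cov}(g(X),g_D(X))=\sigma^2-\tau_D.$$

**Upper bound.** Let $[\phi]_B$ denote the average of $\phi(X_k)$ over $k\in B$, and put

$$T^*=[g]_{A_0}+\sum_{D=1}^{v-1}\pi_D\big([g_D]_{A_D}-[g_D]_{A_0}\big).$$

Its mean is $G(x)$ under every $G$. The index sets are disjoint, so (12) and (13) give

$$\begin{aligned}n\operatorname{Var}_F(T^*)&=\frac n{|A_0|}\Big[\sigma^2-2\sum_D\pi_D(\sigma^2-\tau_D)\Big]+\sum_D\pi_D(\sigma^2-\tau_D)+O\big((\log M)^{-2}\big)\\&=\sigma^2+\sum_D\pi_D\tau_D+o(1/\log M).\end{aligned}$$

The variable $T^*$ is a combination, with coefficients $O(1/n)$, of boundedly many sums to which Lemma 4 applies. Replace each sum by the corresponding $S_B(t)$. This yields an unbiased statistic within $O((nP)^{-1/2})$ of $T^*$ in norm. Its variance differs from that of $T^*$ by $O(n^{-1}(\log M)^{-2})$.

**Lower bound.** Call a prime $p\le M$ *large* if $p>M/v$, and put $D(p)=\lfloor M/p\rfloor<v$. For $M>v^2$, an integer up to $M$ has at most one large prime factor. For $t\in\mathcal R(M)$ in lowest terms, define

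$$\Gamma(t)=\begin{cases}\operatorname{Cov}_F(\mathbb I\{X\le t\},\,g_{D(p)}(X))&\text{if a large prime }p\text{ divides the denominator of }t,\\ \operatorname{Cov}_F(\mathbb I\{X\le t\},\,g(X))&\text{otherwise.}\end{cases}$$

The two formulas agree on $\mathcal R(D(p))$. So if $m=dp\le M$ with $p$ large, the first formula holds on the whole grid of order $m$. On every other grid the second formula holds. Also $\Gamma(0)=\Gamma(1)=0$ and $\Gamma(x)=\sigma^2$.

Since $F$ is strictly increasing, the piecewise linear interpolant of $F+\theta\Gamma$ on $\mathcal R(M)$ is a continuous distribution function for small $|\theta|$. At $\theta=0$, it gives every statistic the same law as $F$ does.

The score of the $k$-th rounded observation at $\theta=0$ is the centred conditional expectation, given its cell, of $g_{D(p)}(X_k)$ or of $g(X_k)$, according to the two cases. Its variance is at most $\sigma^2-\tau_{D(p)}$ or $\sigma^2$ respectively.

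For $k\in A_D$, the prime $p(k)$ is large and $D(p(k))=D$, unless $(D+1)p(k)=M$. This exception concerns $O(n/M)$ indices. The total Fisher information is therefore at most $n[\sigma^2-\sum_D\pi_D\tau_D+O(1/M)]$.

By the Cramér–Rao inequality, every unbiased $T$ satisfies

$$n\operatorname{Var}_F(T)\ge\frac{\sigma^4}{\sigma^2-\sum_D\pi_D\tau_D+O(1/M)}=\sigma^2+\sum_D\pi_D\tau_D+o(1/\log M).$$

The two bounds match, and (12) concludes the proof. ∎

## References

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987), *Regular Variation*, Cambridge University Press.

Burgess, D. A. (1962), 'On character sums and primitive roots', *Proceedings of the London Mathematical Society* (3), **12**, 179–192.

Galambos, J. and Seneta, E. (1973), 'Regularly varying sequences', *Proceedings of the American Mathematical Society*, **41**, 110–116.

Hall, R. R. (1970), 'A note on Farey series', *Journal of the London Mathematical Society* (2), **2**, 139–148.

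Hardy, G. H. and Wright, E. M. (2008), *An Introduction to the Theory of Numbers*, 6th edition, Oxford University Press.

Jmaei, A. and Slaoui, Y., 'Recursive kernel distribution estimators defined by stochastic approximation method using Bernstein polynomials', Université de Poitiers.

Jmaei, A., Slaoui, Y. and Dellagi, W. (2017), 'Recursive distribution estimator defined by stochastic approximation method using Bernstein polynomials', *Journal of Nonparametric Statistics*, **29**, 792–805.

Johnstone, I. M. and Raimondo, M. (2004), 'Periodic boxcar deconvolution and Diophantine approximation', *Annals of Statistics*, **32**, 1781–1804.

Leblanc, A. (2012), 'On estimating distribution functions using Bernstein polynomials', *Annals of the Institute of Statistical Mathematics*, **64**, 919–943.

Lyons, R. and Peres, Y. (2016), *Probability on Trees and Networks*, Cambridge University Press.

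Ouimet, F. (2021), 'Asymptotic properties of Bernstein estimators on the simplex', *Journal of Multivariate Analysis*, **185**, 104784.

Tang, R., Banerjee, M. and Kosorok, M. R. (2012), 'Likelihood based inference for current status data on a grid: a boundary phenomenon and an adaptive inference procedure', *Annals of Statistics*, **40**, 45–72.

Tenenbaum, G. (1995), *Introduction to Analytic and Probabilistic Number Theory*, Cambridge University Press.

Turnbull, B. W. (1976), 'The empirical distribution function with arbitrarily grouped, censored and truncated data', *Journal of the Royal Statistical Society B*, **38**, 290–295.

Vitale, R. A. (1975), 'A Bernstein polynomial approach to density function estimation', *Statistical Inference and Related Topics*, **2**, 87–99.

Zhang, R., Kim, J. and Woodroofe, M. (2001), 'Asymptotic analysis of isotonic estimation for grouped data', *Journal of Statistical Planning and Inference*, **98**, 107–117.
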